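# Risk aversion and the distribution of the final annuity: stochastic dominance for one-dimensional controlled diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the distribution of an optimally managed pension fund depends on the risk aversion of its owner. In a complete market, Dybvig and Wang showed that the less risk averse of two investors obtains, in law, the wealth of the other plus a nonnegative premium plus noise. Their argument needs a state price density common to both investors, which is lost under a borrowing constraint.

We prove the result for every one-dimensional controlled diffusion with Lipschitz coefficients and compact control set, when utility is drawn from the final state only. The market may be constrained and incomplete. The two utilities are continuous, strictly increasing and of polynomial growth, and one is a strictly concave transform of the other. Any two optimal laws are then linked by two mean-utility-preserving spreads. For concave utilities this gives the increasing convex order. The annuitization time may also be chosen, provided the volatility does not depend on time and the drift does not increase with time.

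Beiglböck, Muhle-Karbe and Temme asked whether such comparisons extend to more general preferences and markets. For the increasing convex order our theorem gives a positive answer in this class of diffusions, and an example gives a negative answer in a Lévy market. The paper ends with an application to income drawdown with a minimum guarantee, no short-selling, no borrowing and no running cost.

**J.E.L. classification:** C61, D81, G11, G23.

**A.M.S. classification:** 93E20, 91G10, 60E15.

**Keywords:** decumulation phase, borrowing constraint, comparative risk aversion, stochastic dominance, dynamic programming, total positivity.

## 1 Introduction

A member of a defined contribution pension scheme who takes programmed withdrawals gives up a known annuity for a random one. She is usually asked to choose a risk profile, and is told that a bolder profile brings a pension that is larger on average and less certain. We ask whether this advice is correct when the fund is managed optimally under realistic constraints.

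The question arises in [Di Giacinto, Federico, Gozzi & Vigna, 2010], where constraints are added to the quadratic model of [Gerrard, Haberman & Vigna, 2004]. A risk profile consists there of a guarantee $S$ and a target $F$. With borrowing allowed and no running cost, the authors find the optimal strategy explicitly. In their simulations the final annuity grows in mean and spreads out as $S$ falls and $F$ rises. The simulated strategies borrow heavily, however, and the problem without borrowing, called (P3), is left open.

The general theory of comparative risk aversion, which starts with [Pratt, 1964], does not cover that problem. [Dybvig & Wang, 2012] prove that optimal payoffs are ranked in the increasing convex order in complete markets and in some incomplete one-period models. [Beiglböck, Muhle-Karbe & Temme, 2012] obtain this ranking in continuous time when the two investors share the dual minimizer, and for power utilities when returns are conditionally independent. They also show that arbitrarily small perturbations of a model can destroy it, and they pose the extension to more general preferences or markets as a problem.

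More is known about strategies. [Xia, 2011] proves that, in the unconstrained Black–Scholes market, value functions inherit the order of risk aversion. For smooth data and simplex constraints, [Kilianová & Ševčovič, 2013] derive a parabolic equation for the risk aversion of the value function and bound its solution by comparison. But a ranking of strategies does not by itself rank distributions, as the example of Beiglböck, Muhle-Karbe and Temme shows.

In this paper we rank the distributions. The state is any one-dimensional controlled diffusion with Lipschitz coefficients and compact control set, and utility depends on its final value. We assume no nondegeneracy, and no smoothness or concavity of the utilities. Theorem 4.1 says that the strictly less risk averse member obtains a law with heavier upper and lower tails, measured in units of utility. For concave utilities the ranking of Dybvig and Wang follows.

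The method replaces the common state price density by a different common object. The Hamiltonian is a convex function of local risk aversion. Its chord between the risk aversions of the two members defines one linear Markov operator, which propagates both value functions and overestimates that of every member between them. We carry this out on birth and death chains, so that no regularity theory is needed. We also use the total positivity of such chains, which is classical ([Karlin, 1968]; see [Jewitt, 1987] for the link between total positivity and risk aversion). To our knowledge, the chord construction and the resulting ranking of distributions are new.

Section 2 describes the model, and Section 3 constructs the common measure. Section 4 compares distributions and strategies, and gives the counterexample with jumps. Section 5 treats (P3) without running cost, and Section 6 concludes. Two technical proofs are in the Appendix.

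## 2 The model

Subsection 2.1 introduces the dynamics and two control problems. Subsection 2.2 introduces the orders on preferences and on distributions.

### 2.1 The state equation and two control problems

Let $B$ be a $d$-dimensional Brownian motion with its augmented filtration. A control is a progressively measurable process $\alpha(\cdot)$ with values in a set $K$. The state is real valued and solves

$$dX(s)=b(s,X(s),\alpha(s))\,ds+\Sigma(s,X(s),\alpha(s))\,dB(s),\qquad s\in[t,T],\quad X(t)=x. \tag{1}$$

The following assumption is in force wherever (1) is used.

**Assumption 2.1.** *$K$ is a compact metric space. The functions $b$ and $\Sigma$ are continuous, and Lipschitz in the state uniformly in the other variables.*

We consider two problems.

**(Q1) Fixed annuitization time.** The member chooses $\alpha(\cdot)$, and the outcome is $X(T)$.

**(Q2) Free annuitization time.** She also chooses a stopping time $\tau\in[t,T]$, and the outcome is $X(\tau)$. For this problem we always assume that $\Sigma$ does not depend on time and that $b$ is nonincreasing in time.

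Problem (Q1) covers several lognormal assets with any compact constraint on the portfolio weights. It allows withdrawals, contributions, a higher borrowing rate and unhedgeable Brownian shocks to the fund.

For (Q2), let $X$ be the annuity that the fund can currently buy, and suppose the member withdraws exactly this income. With a share $\theta$ in one stock and force of mortality $\lambda$,

$$dX=X\big[((\mu-r)\theta-\lambda(s))\,ds+\sigma\theta\,dB\big].$$

The assumption of (Q2) holds, in the variable $\log X$, when mortality increases with age.

### 2.2 Preferences and distributions

Let $\mathcal U$ be the set of continuous, strictly increasing functions on $\mathbb R$ with polynomial growth. We write $\nu(f)=\int f\,d\nu$.

Let $\mathcal A(t,x)$ be the weak closure of the set of laws of the outcome. Every moment is bounded on $\mathcal A(t,x)$. Hence this set is compact, and the value function is

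$$V_U(t,x)=\max_{\nu\in\mathcal A(t,x)}\nu(U),\qquad U\in\mathcal U.$$

We call a maximizer an *optimal law* for $U$. The outcome of any optimal control has an optimal law.

**Definition 2.2.** *We write $U_1\preceq U_2$, and call $U_1$ more risk averse, if $U_1=\phi\circ U_2$ with $\phi$ concave. Equivalently, $dU_1=\varrho\,dU_2$ with $\varrho$ positive and nonincreasing. We write $U_1\prec U_2$ if $\phi$ is strictly concave, that is, if $\varrho$ is strictly decreasing.*

**Definition 2.3.** *For laws $\nu,\nu'$ under which $U$ is integrable, we write $\nu\le_U\nu'$ if*

$$\nu(U)=\nu'(U)\qquad\text{and}\qquad \nu((U-k)^+)\le\nu'((U-k)^+)\quad\forall k\in\mathbb R.$$

This is the mean-utility-preserving spread of [Diamond & Stiglitz, 1974]. It is the convex order between the laws of $U$. It therefore gives $\nu(\chi\circ U)\le\nu'(\chi\circ U)$ for every convex $\chi$ on $U(\mathbb R)$.

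**Remark 2.4.** These notions are invariant under increasing changes of the state variable. In the variable $y=\operatorname{arsinh}x$ the coefficients become

$$\tilde\Sigma=\Sigma/\cosh y,\qquad \tilde b=b/\cosh y-\tfrac12|\tilde\Sigma|^2\tanh y.$$

They are bounded and Lipschitz, and polynomial growth becomes exponential growth. The transformation is reversible. In the proofs we therefore take bounded coefficients and utilities of exponential growth, and the results hold in both settings. Applied to log-wealth, the second setting includes power and logarithmic utility.

## 3 Dynamic Programming for two members

We first record a monotonicity estimate. We then study one step of a discrete Bellman equation, and finally pass to continuous time.

### 3.1 Properties of the value function

The function $V_U$ is continuous, has the same type of growth as $U$, and satisfies the Dynamic Programming Principle ([Krylov, 1980], Chapter 3).

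**Lemma 3.1.** *For each $R_0$ there is $R$, depending only on $R_0$, $T$ and the bounds and Lipschitz constants of the coefficients, such that*

$$V_U(t,x')-V_U(t,x)\ge\tfrac12\min_{|y|\le R}\Big[U\Big(y+\frac{x'-x}{R}\Big)-U(y)\Big],\qquad |x|\le R_0,\quad x'>x.$$

*In particular, $V_U(t,\cdot)\in\mathcal U$.*

**Proof.** Use the same control, and the same stopping time, from $x$ and from $x'$. The trajectories differ by $(x'-x)\mathcal E$, where $\mathcal E$ is a stochastic exponential with bounded coefficients. For $R$ large, uniformly in the control, the event $\{\sup|X|\le R,\ \inf\mathcal E\ge1/R\}$ has probability at least $1/2$. Take expectations, and then the supremum over the controls. □

### 3.2 The discrete Bellman operator

Let $p,q:\mathbb Z\times K\to[0,1/4]$ be continuous in the control. For $f:\mathbb Z\to\mathbb R$ set $Df(j)=f(j+1)-f(j)$ and

$$\mathcal Tf(j)=f(j)+\max_{a\in K}\{p(j,a)Df(j)-q(j,a)Df(j-1)\}. \tag{2}$$

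For strictly increasing $f,g$ we write $f\preceq g$ if $Df/Dg$ is nonincreasing.

**Lemma 3.2.** *Let $f_1\preceq f_2$. There are $\bar p,\bar q:\mathbb Z\to[0,1/4]$ such that the Markov operator*

$$Mf(j)=f(j)+\bar p(j)Df(j)-\bar q(j)Df(j-1)$$

*has the following properties.*

1. *$Mf_1=\mathcal Tf_1$ and $Mf_2=\mathcal Tf_2$.*
2. *$\mathcal Tf\le Mf$ if $f_1\preceq f\preceq f_2$, and $\mathcal Tf\ge Mf$ if $f_2\preceq f$.*
3. *$\bar p(j)-\bar q(j)\ge\min_a\{p(j,a)-q(j,a)\}$ for every $j$.*

*Moreover, $\mathcal Tf_1$ and $\mathcal Tf_2$ are strictly increasing, and $\mathcal Tf_1\preceq\mathcal Tf_2$.*

**Proof.** *Step 1: the chord.* Fix $j$. For strictly increasing $f$ put $R_f=Df(j-1)/Df(j)>0$. Then $f\preceq g$ implies $R_f\ge R_g$, and

$$\mathcal Tf(j)=f(j)+Df(j)\,G(R_f),\qquad G(R)=\max_a\{p(j,a)-q(j,a)R\}.$$

The function $G$ is convex. Write $R_i=R_{f_i}$, and let $\ell_i(R)=p_i-q_iR$ be one of the lines attaining the maximum at $R_i$.

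If $R_1=R_2$, set $\ell=\ell_1$. If $R_2<R_1$, let $\ell$ be the line that agrees with $G$ at both points. Define $\bar p(j),\bar q(j)$ by $\ell(R)=\bar p(j)-\bar q(j)R$. By convexity, $G\le\ell$ on $[R_2,R_1]$ and $G\ge\ell$ outside it. This proves (1) and (2).

The bounds on $\bar p,\bar q$ and property (3) are clear when $R_1=R_2$. Otherwise, the affine function $\ell-\ell_1$ vanishes at $R_1$ and is nonnegative at $R_2$. Likewise, $\ell-\ell_2$ vanishes at $R_2$ and is nonnegative at $R_1$. Comparing slopes, and values at $0$, gives

$$q_1\le\bar q(j)\le q_2,\qquad p_1\le\bar p(j)\le p_2.$$

Also $\ell\ge\ell_1$ to the left of $R_1$, and $\ell\ge\ell_2$ to the right of $R_2$. Hence $\ell(1)\ge\min\{\ell_1(1),\ell_2(1)\}$, which is (3).

*Step 2: the order.* We have $D(Mf)=P\,Df$, where $P$ is tridiagonal with

$$P_{j,j-1}=\bar q(j),\qquad P_{jj}=1-\bar p(j)-\bar q(j+1)\ge\tfrac12,\qquad P_{j,j+1}=\bar p(j+1).$$

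So $Mf_i$ is strictly increasing. With $u=Df_1$ and $v=Df_2$,

$$(Pu)_j(Pv)_{j+1}-(Pu)_{j+1}(Pv)_j=\sum_{k<l}(P_{jk}P_{j+1,l}-P_{jl}P_{j+1,k})(u_kv_l-u_lv_k).$$

The second factor is nonnegative because $u/v$ is nonincreasing. In the first factor, the subtracted product vanishes unless $(k,l)=(j,j+1)$, and in that case the factor is at least $1/4-1/16$. Thus $Pu/Pv$ is nonincreasing, and (1) gives the claim. □

### 3.3 A common measure for two value functions

Fix $t<T$ and $c>2\sup|\Sigma|$. Set $h=(T-t)/N$, $t_k=t+kh$ and $\delta=c\sqrt h$. Let $\mathcal T_k$ be the operator (2) with

$$p=\frac{h|\Sigma|^2}{2\delta^2}+\frac{hb^+}{\delta},\qquad q=\frac{h|\Sigma|^2}{2\delta^2}+\frac{hb^-}{\delta},$$

where the coefficients are evaluated at $(t_k,j\delta,a)$. For large $N$ we have $p,q\le1/4$. Starting from $f^U_N(j)=U(j\delta)$, define

$$f_k^U=\mathcal T_kf_{k+1}^U\quad\text{for (Q1)},\qquad f_k^U=\max\{f_N^U,\mathcal T_kf_{k+1}^U\}\quad\text{for (Q2)}.$$

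These are the value functions of a controlled chain $\xi$ on $\delta\mathbb Z$. The convergence theorem for Markov chain approximations states that

$$f_0^U(j_N)\to V_U(t,x)\qquad\text{whenever }j_N\delta\to x. \tag{3}$$

For bounded, uniformly continuous $U$, see [Barles & Souganidis, 1991] or [Kushner & Dupuis, 2001]. The result extends to exponential growth by truncation. Indeed, $|p-q|\le Ch/\delta$ gives

$$p(e^{\lambda\delta}-1)+q(e^{-\lambda\delta}-1)\le C_\lambda h,\qquad\lambda\in\mathbb R, \tag{4}$$

so each exponential moment of the chain is bounded uniformly in $N$, the control and the stopping time.

The recursion for (Q2) can also be put in the form (2). Under the assumption of (Q2), $\mathcal T_kf\ge\mathcal T_{k+1}f$ for increasing $f$. Backward induction then gives $f_k^U\ge f_{k+1}^U\ge f_N^U$. Therefore

$$f_k^U=\max\{f_{k+1}^U,\mathcal T_kf_{k+1}^U\},$$

which is (2) with an additional action for which $p=q=0$. From now on we treat the two problems together.

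**Theorem 3.3 (Common measure).** *Consider (Q1) or (Q2). Let $U_1\preceq U_2$ belong to $\mathcal U$, and fix $(t,x)$.*

1. *$V_{U_1}(t,\cdot)\preceq V_{U_2}(t,\cdot)$.*
2. *There is a probability measure $m$ on $\mathbb R$ such that*

$$V_{U_1}(t,x)=m(U_1),\qquad V_{U_2}(t,x)=m(U_2), \tag{5}$$

$$V_U(t,x)\le m(U)\qquad\text{for all }U\in\mathcal U\text{ with }U_1\preceq U\preceq U_2. \tag{6}$$

**Proof.** We may assume $t<T$.

*Step 1: the order.* By Lemma 3.2, $U\preceq U'$ implies $f_k^U\preceq f_k^{U'}$ for every $k$. For $f_i=f_0^{U_i}$ and $j<j'<j''$, this gives

$$(f_1(j'')-f_1(j'))(f_2(j')-f_2(j))\le(f_1(j')-f_1(j))(f_2(j'')-f_2(j')).$$

The inequality passes to the limit by (3). Together with Lemma 3.1, it proves (1).

*Step 2: the discrete measure.* Let $M_k$ be the operator that Lemma 3.2 associates with $\mathcal T_k$ and the pair $f_{k+1}^{U_1},f_{k+1}^{U_2}$. Take $j_N\delta\to x$ and define a finitely supported probability measure on $\delta\mathbb Z$ by

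$$m_N(U)=(M_0M_1\cdots M_{N-1}f_N^U)(j_N).$$

The operators $M_k$ preserve pointwise inequalities. Lemma 3.2, Step 1 and backward induction yield

$$f_0^U(j_N)\ \begin{cases}=m_N(U),&U=U_1\text{ or }U=U_2,\\ \le m_N(U),&U_1\preceq U\preceq U_2,\\ \ge m_N(U),&U_2\preceq U.\end{cases} \tag{7}$$

*Step 3: the tails of $m_N$.* By Lemma 3.2-(3), inequality (4) holds for $\bar p,\bar q$ when $\lambda<0$. So $\int e^{\lambda y}\,m_N(dy)$ is bounded in $N$ for each $\lambda<0$. This controls the left tail.

For the right tail, apply the last line of (7) to $\varepsilon U_2+(U_2-U_2(y))^+$ and let $\varepsilon\downarrow0$. We obtain

$$m_N\big((U_2-U_2(y))^+\big)\le\sup\mathbb E\big[(U_2(\xi_N)-U_2(y))^+\big], \tag{8}$$

where the supremum is over all large $N$ and all controls of the chain. The right side tends to $0$ as $y\to\infty$. If $U_2$ is unbounded above, this gives tightness and the uniform integrability of $U_2^+$. If $U_2$ is bounded above, only tightness is needed. It follows because, for $y'>y$, (8) gives

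$$m_N((y',\infty))\le\frac{U_2(\infty)-U_2(y)}{U_2(y')-U_2(y)}\,\sup\mathbb P(\xi_N>y).$$

Every $U\preceq U_2$ is bounded above by an increasing affine function of $U_2$. All such $U\in\mathcal U$ are therefore uniformly integrable with respect to $(m_N)$. Let $m$ be a weak limit point. Then (5) and (6) follow from (3) and (7). □

**Remark 3.4.** The measure $m$ is in general not attainable. Take $dX=\pi(\beta\,ds+dB)$ and two exponential utilities whose optimal holdings $\pi_1<\pi_2$ are interior. Then (5) and (6) hold for the Gaussian law with mean $x+\beta(T-t)(\pi_1+\pi_2)/2$ and variance $(T-t)\pi_1\pi_2$. This law earns the premium of the arithmetic mean of the holdings and bears the risk of their geometric mean.

## 4 Comparison of optimal distributions and strategies

Subsection 4.1 contains the main theorem. Subsection 4.2 compares the strategies, and Subsection 4.3 shows that the ranking can fail when prices jump.

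### 4.1 The distribution of the outcome

**Theorem 4.1.** *Consider (Q1) or (Q2), fix $(t,x)$, and let $U_1,U_2\in\mathcal U$.*

*(1) Suppose $U_1\prec U_2$. Let $\nu_i$ be any optimal law for $U_i$, and let $m$ be the measure of Theorem 3.3. Then*

$$\nu_1\le_{U_1}m\le_{U_2}\nu_2. \tag{9}$$

*In particular, for every $k\in\mathbb R$,*

$$\nu_1((U_2-k)^+)\le\nu_2((U_2-k)^+),\qquad \nu_1((k-U_1)^+)\le\nu_2((k-U_1)^+). \tag{10}$$

*(2) Suppose only $U_1\preceq U_2$. Then every optimal law for either member can be paired with an optimal law for the other so that (10) holds.*

**Proof.** *Step 1: the second spread.* Write $dU_1=\varrho\,dU_2$ with $\varrho$ strictly decreasing. Fix $y<y'$ and set

$$\hat\varrho(z)=\varrho((z\vee y)\wedge y').$$

Both $\hat\varrho$ and $\varrho/\hat\varrho$ are positive and nonincreasing, and $\hat\varrho$ is bounded and bounded away from zero.

Define $W\in\mathcal U$ by $W(y)=0$ and $dW=\hat\varrho\,dU_2$. Since $dU_1=(\varrho/\hat\varrho)\,dW$, we have $U_1\preceq W\preceq U_2$. By (5) and (6),

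$$\nu_2(W)\le V_W(t,x)\le m(W),\qquad \nu_2(U_2)=m(U_2).$$

Hence $m(\psi)\le\nu_2(\psi)$ for

$$\psi=\frac{\varrho(y)(U_2-U_2(y))-W}{\varrho(y)-\varrho(y')}.$$

The density of $d\psi$ with respect to $dU_2$ takes values in $[0,1]$. It equals $0$ to the left of $y$ and $1$ to the right of $y'$. Thus

$$(U_2-U_2(y'))^+\le\psi\le(U_2-U_2(y))^+.$$

Letting $y'\downarrow y$ gives $m((U_2-k)^+)\le\nu_2((U_2-k)^+)$ for $k=U_2(y)$. For $k$ outside the range of $U_2$ the two sides are equal. So $m\le_{U_2}\nu_2$.

*Step 2: the first spread.* Define $\tilde W\in\mathcal U$ by $\tilde W(y)=0$ and

$$d\tilde W=\hat\varrho^{-1}dU_1=(\varrho/\hat\varrho)\,dU_2.$$

Again $U_1\preceq\tilde W\preceq U_2$. So $\nu_1(\tilde W)\le m(\tilde W)$, while $\nu_1(U_1)=m(U_1)$. Hence $\nu_1(\tilde\psi)\le m(\tilde\psi)$ for

$$\tilde\psi=\frac{\tilde W-(U_1-U_1(y))/\varrho(y)}{1/\varrho(y')-1/\varrho(y)}.$$

This function lies between $(U_1-U_1(y'))^+$ and $(U_1-U_1(y))^+$. Letting $y'\downarrow y$ gives $\nu_1\le_{U_1}m$, which completes (9).

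Each of $(U_2-k)^+$ and $(k-U_1)^+$ is a convex function of $U_1$ and also a convex function of $U_2$. So (9) implies (10).

*Step 3: the weak order.* Let $U_1\preceq U_2$ and fix an optimal law $\nu_2$. Define $U_{1,n}$ by $U_{1,n}(0)=U_1(0)$ and $dU_{1,n}=e^{-\arctan(z)/n}\,dU_1$. Then $U_{1,n}\prec U_2$, and $U_{1,n}\to U_1$ locally uniformly with a common growth bound.

Along a subsequence, optimal laws for $U_{1,n}$ converge in $\mathcal A(t,x)$ to some $\nu_1$. By the moment bounds, $\nu_1$ is optimal for $U_1$ and (10) passes to the limit. If $\nu_1$ is given instead, use $dU_{2,n}=e^{\arctan(z)/n}\,dU_2$. □

**Corollary 4.2.** *Let $\nu_1,\nu_2$ be a pair of optimal laws as in Theorem 4.1.*

1. *$\nu_1(\chi\circ U_2)\le\nu_2(\chi\circ U_2)$ for every nondecreasing convex $\chi$.*
2. *$\nu_1(\chi\circ U_1)\ge\nu_2(\chi\circ U_1)$ for every nondecreasing concave $\chi$.*
3. *If $U_2$ is concave, then $\nu_1(\psi)\le\nu_2(\psi)$ for every nondecreasing convex $\psi$. In that case there are random variables $X_i$ with laws $\nu_i$ such that*

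$$X_2=X_1+Y+\varepsilon,\qquad Y\ge0,\qquad \mathbb E[\varepsilon\mid X_1,Y]=0.$$

**Proof.** Items (1) and (2) are the usual equivalent forms of (10). For (3), take $\chi=\psi\circ U_2^{-1}$ in (1). By [Strassen, 1965], two integrable laws in increasing convex order have a coupling with $\mathbb E[X_2\mid X_1]\ge X_1$. Set $Y=\mathbb E[X_2\mid X_1]-X_1$. □

**Remark 4.3.** By (1) and (2), everyone bolder than the second member prefers $\nu_2$, and everyone more cautious than the first prefers $\nu_1$. So if members are ranked as $U_1\prec\dots\prec U_n$, their preferences over the $n$ optimal plans are weakly single-peaked. No other member's plan can defeat that of a median member in a majority vote.

### 4.2 The optimal strategies

For $A\in\mathbb R$, let $K(s,x,A)$ be the set of maximizers over $a\in K$ of

$$b(s,x,a)-\tfrac12A\,|\Sigma(s,x,a)|^2.$$

Let $K(s,x,+\infty)$ and $K(s,x,-\infty)$ be the sets of minimizers and of maximizers of $|\Sigma(s,x,a)|$. If $A_1>A_2$ and $a_i\in K(s,x,A_i)$, adding the two optimality inequalities gives $|\Sigma(s,x,a_1)|\le|\Sigma(s,x,a_2)|$. For infinite $A_i$ this is immediate.

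**Proposition 4.4.** *Consider (Q1). Let $U_1\preceq U_2$ in $\mathcal U$ have difference quotients bounded away from zero on bounded sets. There are Borel functions $A_1\ge A_2$ from $[0,T]\times\mathbb R$ to $[-\infty,+\infty]$ with the following property. From every initial point, every optimal control for $U_i$ satisfies*

$$\alpha(s)\in K\big(s,X(s),A_i(s,X(s))\big),\qquad ds\otimes\mathbb P\text{-a.e.}$$

**Proof.** See the Appendix. □

This carries the comparison of [Xia, 2011] over to (1), with no differentiability of the value function.

### 4.3 A counterexample with jumps

Let $N^\pm$ be Poisson processes of intensity one, independent of each other and of a scalar Brownian motion $B$. Consider

$$dX(s)=\theta(s)X(s-)\big(\tfrac12\,ds+dB(s)+dN^+(s)-\tfrac12\,dN^-(s)\big),\qquad X(0)=1, \tag{11}$$

where $\theta(\cdot)$ is predictable with values in $\Theta$. We take either $\Theta=[0,1]$ or $\Theta=[-1,2]$. The second choice only requires wealth to stay nonnegative. It gives a Lévy market of the kind in which [Beiglböck, Muhle-Karbe & Temme, 2012] rank the outcomes of power utilities.

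For a continuous $\zeta\ge0$ with compact support in $(0,\infty)$ and integral $I\le1$, define

$$U(0)=0,\qquad U'(x)=x^{-1/2}\exp\Big(-\int_0^x\zeta\Big). \tag{12}$$

This utility is strictly concave and $C^2$ on $(0,\infty)$, and satisfies the Inada conditions. Its absolute risk aversion is $1/(2x)+\zeta(x)$. The admissible amounts $\theta(s)X(s-)$ form a closed, bounded, convex set in $L^2$. So an optimal strategy exists, and its final wealth is unique.

The drift of $U(X)$ is

$$\mathcal G(x,\theta)=\tfrac12\theta xU'(x)+\tfrac12\theta^2x^2U''(x)+U(x+\theta x)+U(x-\theta x/2)-2U(x).$$

It is strictly concave in $\theta$. For $\theta\in[0,1]$, direct computation gives

$$\frac{\partial_\theta\mathcal G(x,\theta)}{xU'(x)}=\Gamma(\theta)-\theta x\zeta(x)-e(x,\theta),\qquad 0\le e\le3I,\quad e(x,0)=0, \tag{13}$$

where

$$\Gamma(\theta)=\tfrac12(1-\theta)+(1+\theta)^{-1/2}-\tfrac12(1-\theta/2)^{-1/2}.$$

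We have $\Gamma(0)=1$, $\Gamma(1)=0$ and $\Gamma'\le-1/2$. Hence the maximizer $\hat\theta(x)$ of $\mathcal G(x,\cdot)$ lies in $(0,1]$, is a zero of (13), and is continuous in $x$. Set $\Phi(x)=x(1+\hat\theta(x))$.

**Lemma 4.5.** *For each $k>3$, the optimal final wealth for the utility (12) satisfies*

$$\mathbb E[(X(T)-k)^+]=\tfrac12T^2\big(\Phi(\Phi(1))-k\big)^++o(T^2)\qquad\text{as }T\downarrow0.$$

**Proof.** See the Appendix. □

**Theorem 4.6.** *In the market (11), with either choice of $\Theta$, there are utilities $U_1\preceq U_2$ of the form (12) and a number $k$ such that the optimal final wealths satisfy*

$$\mathbb E[(X_1(T)-k)^+]>\mathbb E[(X_2(T)-k)^+]$$

*for all sufficiently small $T$.*

**Proof.** Define $\theta'$ and $\theta''$ by $\Gamma(\theta')=\theta'/24$ and $\Gamma(\theta'')=\theta''/48$. Then $1/2<\theta'<\theta''<1$.

Let $\zeta_2$ be the tent function with centre $2$, height $1/12$ and small half-width $w$. Its integral is $w/12$. At $x=1$, (13) gives

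$$1-\hat\theta_2(1)\le2\Gamma(\hat\theta_2(1))\le w/2.$$

So $\Phi_2(1)\in[2-w/2,2]$. On this interval $x\zeta_2(x)\ge1/24$, and therefore $\hat\theta_2\le\theta'$. Thus $\Phi_2(\Phi_2(1))\le2(1+\theta')$.

Obtain $\zeta_1$ by adding to $\zeta_2$ a tent with centre $1$, height $1/48$ and half-width $w$. Then $U_1\preceq U_2$. As $w\downarrow0$, (13) gives $\Phi_1(1)\to1+\theta''\in(1,2)$. This point is eventually away from both tents, so $\hat\theta_1(\Phi_1(1))\to1$. Hence $\Phi_1(\Phi_1(1))\to2(1+\theta'')$.

Fix $k$ strictly between $2(1+\theta')$ and $2(1+\theta'')$, fix $w$ small, and apply Lemma 4.5. □

## 5 A special case: income drawdown with a guarantee and no borrowing

We now turn to problem (P3) of [Di Giacinto, Federico, Gozzi & Vigna, 2010], without running cost. The guarantee and the quadratic loss do not define a utility in $\mathcal U$. We therefore first prove a stability result, and then approximate.

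### 5.1 The problem and its stability

Let $\mu>r\ge0$, $\sigma>0$ and $b_0>0$. The fund solves

$$dX=[(r+(\mu-r)\theta)X-b_0]\,ds+\sigma\theta X\,dB,\qquad X(0)=x_0.$$

The problem is

$$\text{minimize }\ \mathbb E[(F-X(T))^2]\quad\text{over }\theta(\cdot)\in[0,1]\text{ with }X(T)\ge S. \tag{14}$$

The final annuity is a fixed multiple of $X(T)$. Set

$$c(s)=b_0\int_s^Te^{r(T-u)}du,\qquad Z=e^{r(T-s)}X-c,\qquad \pi=\theta(Z+c).$$

Then $Z(T)=X(T)$ and

$$dZ=\pi\,((\mu-r)\,ds+\sigma\,dB),\qquad Z(0)=z_0:=e^{rT}x_0-c(0). \tag{15}$$

We assume $0\le S\le z_0<F$.

Under the risk-neutral measure $\mathbb Q$, the process $Z$ is a martingale. So the guarantee forces $Z\ge S$ at all times. Admissible strategies thus correspond to the set $\Pi$ of square-integrable $\pi(\cdot)$ with $0\le\pi\le Z+c$ and $Z(T)\ge S$. This set is nonempty, convex, closed and bounded in $L^2$. Hence the minimum $J$ in (14) is attained, by a unique final fund $X^*$.

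**Lemma 5.1.**

*(1) Every $\pi\in\Pi$ satisfies $\mathbb E[((F-Z(T))^+)^2]\ge J$, with equality only if $Z(T)=X^*$. The optimal trajectory of $Z$ stays in $[S,F]$.*

*(2) Let $\pi_n$ be uniformly bounded controls in (15), with $0\le\pi_n\le(Z_n+c)^+$. Suppose that*

$$\mathbb E[((S-Z_n(T))^+)^2]\to0,\qquad \limsup_n\mathbb E[((F-Z_n(T))^+)^2]\le J.$$

*Then $Z_n(T)\to X^*$ in $L^1$.*

**Proof.** **(1)** Let $\tau$ be the first time at which $Z$ reaches $F$, capped at $T$. Setting $\pi=0$ after $\tau$ is admissible, and

$$(F-Z(\tau))^2\le((F-Z(T))^+)^2.$$

This proves the inequality. In case of equality, $Z(\tau)=X^*$ and $Z(T)\ge Z(\tau)$. These two variables have the same $\mathbb Q$-mean, so they coincide. Equality holds for the optimal strategy. Hence $S\le X^*\le F$, and the martingale property extends these bounds to all times.

**(2)** Take any subsequence along which $\pi_n$ converges weakly in $L^2$, say to $\pi$. Then $Z_n\to Z$ and $Z_n(T)\to Z(T)$ weakly, and $Z(T)\ge S$. By Jensen's inequality,

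$$\mathbb E^{\mathbb Q}[(S-Z_n(s))^+]\le\mathbb E^{\mathbb Q}[(S-Z_n(T))^+]\to0.$$

So $(S-Z_n)^+$, which is bounded in $L^2$, tends weakly to zero. Since $0\le\pi_n\le Z_n+c+(S-Z_n)^+$, we get $\pi\in\Pi$. Weak lower semicontinuity and (1) give $Z(T)=X^*$. Thus the whole sequence $Z_n(T)$ converges weakly to $X^*$.

Put $D=F-X^*\ge0$ and $D_n=(F-Z_n(T))^+$. Then

$$\mathbb E[(D_n-D)^2]\le\mathbb E[D_n^2]-2\,\mathbb E[D(F-Z_n(T))]+\mathbb E[D^2],$$

and the right side has nonpositive upper limit. Finally,

$$\mathbb E[(Z_n(T)-F)^+]=\mathbb E[D_n]-\mathbb E[F-Z_n(T)]\to0.\qquad\square$$

### 5.2 Comparison of risk profiles

**Theorem 5.2.** *Let $0\le S_2\le S_1\le z_0<F_1\le F_2$. Let $X_i^*$ be the optimal final fund in (14) for the profile $(S_i,F_i)$.*

*(1) For every nondecreasing convex $\psi$,*

$$\mathbb E[\psi(X_1^*)]\le\mathbb E[\psi(X_2^*)].$$

*Moreover, $\mathbb E[X_1^*]<\mathbb E[X_2^*]$ unless $X_1^*=X_2^*$ almost surely.*

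*(2) Suppose $S_1=S_2=S$, and put $L(z)=((F_1-z)^+)^2$. Then*

$$\mathbb E[(L(X_1^*)-L(k))^+]\le\mathbb E[(L(X_2^*)-L(k))^+],\qquad k\in[S,F_1].$$

*In particular, $\mathbb P(X_1^*=S)\le\mathbb P(X_2^*=S)$.*

**Proof.** *Step 1: approximation.* Consider (Q1) for the equation (15) with

$$\pi=\theta\,((Z\wedge F_2)+c)^+,\qquad\theta\in[0,1],$$

and no state constraint. Its coefficients are bounded and Lipschitz. By Lemma 5.1-(1), both $X_i^*$ are attainable in it.

Let $g_n(u)=u$ for $u\ge1/n$, and $g_n(u)=e^{nu-1}/n$ for $u<1/n$. This function is positive, increasing and log-concave, and $g_n(u)\ge u^+$. Define

$$U_{i,n}(F_i)=0,\qquad U_{i,n}'(z)=2g_n(F_i-z)\,e^{n(S_i-z)^+}.$$

These utilities are concave and have exponential growth. Their absolute risk aversion is

$$(\log g_n)'(F_i-z)+n\mathbf 1_{\{z<S_i\}},$$

so $U_{1,n}\preceq U_{2,n}$. Moreover, $U_{i,n}(z)\to-((F_i-z)^+)^2$ uniformly on $[S_i,\infty)$, and for all $z$,

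$$U_{i,n}(z)\le-((F_i-z)^+)^2-n(F_i-S_i)((S_i-z)^+)^2+n^{-2}. \tag{16}$$

Let $\nu_{1,n},\nu_{2,n}$ be optimal laws paired by Theorem 4.1-(2). Let $J_i$ be the minimum in (14) for the $i$-th profile. Comparison with $X_i^*$ gives

$$\liminf_n\nu_{i,n}(U_{i,n})\ge-J_i. \tag{17}$$

Choose controls whose final law is within $1/n$ of $\nu_{i,n}$, both in the Lévy metric and in the expected value of $U_{i,n}$. By (16) and (17), they satisfy the hypotheses of Lemma 5.1-(2). Hence $\nu_{i,n}$ converges weakly to the law of $X_i^*$.

*Step 2: proof of (1).* Apply Corollary 4.2-(3) to $\psi(z)=(z-k)^+$ and let $n\to\infty$, using the moment bounds. This gives the increasing convex order. If the means are equal, it is the convex order. Then

$$\mathbb E[(F_2-X_1^*)^2]\le\mathbb E[(F_2-X_2^*)^2].$$

Since $X_1^*$ is admissible for the second profile, uniqueness gives $X_1^*=X_2^*$.

*Step 3: proof of (2).* Put $\psi_n=(U_{1,n}(k)-U_{1,n})^+$ and $P_{i,n}=(U_{i,n}(S)-U_{i,n})^+$. By (10), $\nu_{1,n}(\psi_n)\le\nu_{2,n}(\psi_n)$. We have

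$$\psi_n(z)=\psi_n(z\vee S)+P_{1,n}(z).$$

The first term converges uniformly to the bounded continuous function $(L(z\vee S)-L(k))^+$. Since $U_{1,n}'\le U_{2,n}'$, the second term satisfies $0\le P_{1,n}\le P_{2,n}$. By Step 1 and (17),

$$0\le\nu_{2,n}(P_{2,n})=\nu_{2,n}\big(U_{2,n}(\cdot\vee S)\big)-\nu_{2,n}(U_{2,n})\to0.$$

The first claim follows. For the second, divide by $L(S)-L(k)$ and let $k\downarrow S$. □

**Remark 5.3.** The three profiles simulated in [Di Giacinto, Federico, Gozzi & Vigna, 2010] are nested as in Theorem 5.2. With borrowing allowed, their reported mean annuities are 5.70, 7.44 and 9.40. The theorem shows that the same ranking holds without borrowing, for all market parameters under which the profiles satisfy $S\le z_0<F$. It holds for the expected excess over every benchmark, including the annuity available at retirement. Part (2) identifies the cost of ambition: raising the target never lowers the probability of receiving only the guarantee.

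## 6 Conclusions and further research

For utility of the final state, lower risk aversion spreads out the optimal outcome in every one-dimensional diffusion model satisfying Assumption 2.1. For concave utilities it also raises the outcome in the increasing convex order. The proof uses a linear Markov operator shared by the two members, and needs neither market completeness nor an explicit solution. This is why it reaches problem (P3).

Theorem 4.6 shows that continuity of the paths cannot simply be dropped. We have not treated running costs, the choice of consumption, or a second state variable. Nor have we treated the centred convex order that Dybvig and Wang obtain under decreasing absolute risk aversion. It would be useful to know which restrictions on preferences preserve the ranking in those cases.

## References

[Barles & Souganidis, 1991] Barles G., and Souganidis P.E., *Convergence of approximation schemes for fully nonlinear second order equations*, Asymptotic Analysis, **4**, 271–283, 1991.

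[Beiglböck, Muhle-Karbe & Temme, 2012] Beiglböck M., Muhle-Karbe J., and Temme J., *Utility maximization, risk aversion, and stochastic dominance*, Mathematics and Financial Economics, **6**, 1–13, 2012.

[Diamond & Stiglitz, 1974] Diamond P.A., and Stiglitz J.E., *Increases in risk and in risk aversion*, Journal of Economic Theory, **8**, 337–360, 1974.

[Di Giacinto, Federico, Gozzi & Vigna, 2010] Di Giacinto M., Federico S., Gozzi F., and Vigna E., *Constrained portfolio choices in the decumulation phase of a pension plan*, Carlo Alberto Notebooks, No. 155, 2010.

[Dybvig & Wang, 2012] Dybvig P.H., and Wang Y., *Increases in risk aversion and the distribution of portfolio payoffs*, Journal of Economic Theory, **147**, 1222–1246, 2012.

[Gerrard, Haberman & Vigna, 2004] Gerrard R., Haberman S., and Vigna E., *Optimal investment choices post-retirement in a defined contribution pension scheme*, Insurance: Mathematics and Economics, **35**, 321–342, 2004.

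[Jewitt, 1987] Jewitt I., *Risk aversion and the choice between risky prospects: the preservation of comparative statics results*, Review of Economic Studies, **54**, 73–85, 1987.

[Karlin, 1968] Karlin S., *Total Positivity*, Stanford University Press, Stanford, 1968.

[Kilianová & Ševčovič, 2013] Kilianová S., and Ševčovič D., *A transformation method for solving the Hamilton–Jacobi–Bellman equation for a constrained dynamic stochastic optimal allocation problem*, ANZIAM Journal, **55**, 14–38, 2013.

[Krylov, 1980] Krylov N.V., *Controlled Diffusion Processes*, Springer-Verlag, New York, 1980.

[Krylov, 2000] Krylov N.V., *On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients*, Probability Theory and Related Fields, **117**, 1–16, 2000.

[Kushner & Dupuis, 2001] Kushner H.J., and Dupuis P., *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd edition, Springer-Verlag, New York, 2001.

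[Pratt, 1964] Pratt J.W., *Risk aversion in the small and in the large*, Econometrica, **32**, 122–136, 1964.

[Strassen, 1965] Strassen V., *The existence of probability measures with given marginals*, Annals of Mathematical Statistics, **36**, 423–439, 1965.

[Xia, 2011] Xia J., *Risk aversion and portfolio selection in a continuous-time model*, SIAM Journal on Control and Optimization, **49**, 1916–1937, 2011.

## Appendix

### Proof of Proposition 4.4

The change of variable in Remark 2.4 transforms $A$ by an increasing affine map at each point. So we may again assume bounded coefficients. We use the method of shaking the coefficients from [Krylov, 2000].

*Step 1: smooth ordered approximations.* For $\varepsilon\in(0,1]$, enlarge the control to $(a,e)\in K\times[-\varepsilon,\varepsilon]$, with coefficients $b(s,x+e,a)$ and $\Sigma(s,x+e,a)$. Let $V_i^\varepsilon$ be the value function for $U_i$. By Gronwall's lemma, $V_i^\varepsilon\to V_{U_i}$ locally uniformly as $\varepsilon\downarrow0$.

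Let $\eta$ be the standard mollifier supported in $[-\varepsilon,\varepsilon]$, which is log-concave. Set

$$v_i(s,x)=\int V_i^\varepsilon(s,x-e)\,\eta(e)\,de.$$

The function $v_i$ and its first two space derivatives are continuous and have exponential growth. By Lemma 3.1, $\partial_xv_i$ is bounded away from zero on bounded sets, uniformly in $\varepsilon$.

Fix $s$. By Theorem 3.3-(1), $dV_1^\varepsilon=\varrho\,dV_2^\varepsilon$ with $\varrho$ nonincreasing. For $x<x'$, the quantity $\partial_xv_1(x)\,\partial_xv_2(x')-\partial_xv_1(x')\,\partial_xv_2(x)$ equals

$$\iint_{y<y'}\big[\eta(x-y)\eta(x'-y')-\eta(x-y')\eta(x'-y)\big](\varrho(y)-\varrho(y'))\,dV_2^\varepsilon(y)\,dV_2^\varepsilon(y').$$

The bracket is nonnegative by log-concavity. So $\partial_xv_1/\partial_xv_2$ is nonincreasing, and the functions $A_i^\varepsilon=-\partial_{xx}v_i/\partial_xv_i$ satisfy $A_1^\varepsilon\ge A_2^\varepsilon$.

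*Step 2: an approximate verification inequality.* Drop the index $i$ and put $\mathcal L^av=b\,\partial_xv+\frac12|\Sigma|^2\partial_{xx}v$. Let $X^a$ solve (1) from $(s,y)$ with the constant control $a$. Then $X^a-e$ is a trajectory of the enlarged problem. Averaging the Dynamic Programming Principle over $e$ gives

$$v(s,y)\ge\mathbb E[v(s+h,X^a(s+h))].$$

Itô's formula, applied to the function $v(s+h,\cdot)$, now yields

$$v(s,y)-v(s+h,y)\ge h\max_a\mathcal L^av(s,y)-h\,\omega_h(y).$$

Here $\omega_h\to0$ locally uniformly as $h\downarrow0$, with a common exponential bound.

Take any controlled trajectory and a uniform partition $(s_j)$ of $[t,T]$. Use the last inequality at $(s_j,X(s_j))$, and apply Itô's formula to $v(s_{j+1},X(\cdot))$ on $[s_j,s_{j+1}]$. Summing and refining the partition gives

$$\mathbb E\int_t^T\Big(\max_a\mathcal L^av-\mathcal L^{\alpha(s)}v\Big)(s,X(s))\,ds\le v(t,x)-\mathbb E[v(T,X(T))]. \tag{18}$$

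*Step 3: the limit.* For an optimal control, the right side of (18) equals

$$(v-V_U)(t,x)+\mathbb E[U(X(T))-v(T,X(T))].$$

This tends to zero with $\varepsilon$, uniformly in the control and in bounded initial data. Choose $\varepsilon_n$ so that it is at most $2^{-n}$ for both members whenever $|x|\le n$. Set $A_i=\limsup_nA_i^{\varepsilon_n}$, so that $A_1\ge A_2$.

The integrands in (18) are nonnegative and their integrals are summable in $n$. They therefore tend to zero almost everywhere. Dividing by $\partial_xv_i$, we find that $\alpha(s)$ maximizes $b-\frac12A_i^{\varepsilon_n}|\Sigma|^2$ at $(s,X(s))$ up to an error that tends to zero. At each such point, pass to a subsequence that realizes the upper limit. If that limit is infinite, first divide by $|A_i^{\varepsilon_n}|$. The claim follows. □

### Proof of Lemma 4.5

*Step 1: the optimal strategy is nearly myopic.* The function $\mathcal G$ is continuous on $[0,\infty)\times\Theta$ and has at most linear growth. Let $\tau\le T$ be a stopping time. On $\{X(\tau)\in[1/4,4]\}$, Itô's formula gives

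$$\mathbb E[U(X(T))\mid\mathcal F_\tau]=U(X(\tau))+\mathbb E\Big[\int_\tau^T\mathcal G(X(\tau),\theta(s))\,ds\,\Big|\,\mathcal F_\tau\Big]+o(T),$$

uniformly in $\tau$ and in the strategy. An optimal strategy cannot be improved by switching to the constant share $\hat\theta(X(\tau))$ after $\tau$. Since $\partial_\theta^2\mathcal G\le x^2U''(x)<0$, it follows that on the same event

$$\mathbb E\Big[\int_\tau^T|\theta(s)-\hat\theta(X(\tau))|^2ds\,\Big|\,\mathcal F_\tau\Big]=o(T). \tag{19}$$

*Step 2: counting the jumps.* Write $X$ as the product of its jump factors and of the stochastic exponential $\mathcal E$ of $\int\theta\,(\frac12ds+dB)$. Each jump factor lies in $[0,3]$. For every $\varepsilon>0$, the event $\{\sup|\mathcal E-1|>\varepsilon\}$ has probability $O(T^n)$ for all $n$. By the Cauchy–Schwarz inequality it contributes $o(T^2)$ to $\mathbb E[(X(T)-k)^+]$.

Outside this event, for $\varepsilon$ small, paths with at most one jump contribute nothing because $k>3$. Paths with at least three jumps contribute $O(T^3)$.

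Let $\tau_1<\tau_2$ be the first two jump times. Apply the compensation formula and (19), first with $\tau=0$ and then with $\tau=\tau_1\wedge T$. This gives

$$\mathbb P\big(\tau_2\le T,\ |\theta(\tau_1)-\hat\theta(1)|>\varepsilon\big)=o(T^2),$$

$$\mathbb P\big(\tau_2\le T,\ X(\tau_1)\in[1/4,4],\ |\theta(\tau_2)-\hat\theta(X(\tau_1))|>\varepsilon\big)=o(T^2).$$

Since $\hat\theta(1)\in(0,1]$, the first estimate also shows that $\{\tau_2\le T,\ X(\tau_1)\notin[1/4,4]\}$ has probability $o(T^2)$.

Condition on there being exactly two jumps, of given signs. Then $X(T)$ converges in probability to the wealth obtained by using $\hat\theta$ at each jump. This limit is at most $2$ unless both jumps are upward, in which case it is $\Phi(\Phi(1))$. The latter event has probability $\frac12T^2e^{-2T}$, and the expansion follows. □
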